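# Attractive Cycles in Large Gaussian Recurrent Networks: Weak Tuned Inputs Move the Local Stability Threshold from 1 to √e

Claude

*Autonomous unpublished manuscript*

## Abstract

The positions at which a discrete-time network of $n$ logistic neurons can have attractive cycles are determined for independent Gaussian weights of variance $\gamma^2/n$, as $n\to\infty$. Let $x$ be a state chosen independently of the weights and bounded away from saturation. Let $Q$ and $M$ be the quadratic and geometric means of the sigmoid derivatives at $x$. Under the constant input that makes $x$ a fixed point, stability is lost at $\gamma Q=1$.

We show that if $\gamma M<\sqrt e$, then with high probability a periodic change of this input creates an attractive cycle near $x$. The root mean square amplitude of the change and the distance of the cycle from $x$ can be any positive constants, and the period is polynomial in $n$. The input is finely tuned to the weights. The threshold is sharp: if $\gamma M>\sqrt e$, no cycle sufficiently near $x$ is attractive.

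The proof shows that, at every gain, any finite sequence of states can be completed near $x$ to a cycle whose multipliers all have the same modulus.

## 1 Introduction

This paper asks where in its state space a recurrent network of $n$ sigmoid neurons can behave stably. Tiňo, Horne and Giles [20] studied the question for fixed points of two neurons. They partitioned the space of sigmoid derivatives by stability type and pulled the partition back to the space of activations. They named the case of $n$ neurons as their ultimate goal, and asked whether the reasoning in the derivative space has a simple form there. Their later paper [21] gives saturation bounds for attractive periodic points of $n$ neurons.

Their motivation was that trained networks represent loops of a finite state machine by attractors. A loop can be labelled by an input word as well as by a single symbol, so we consider orbits that repeat under a periodic input. We call them cycles.

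For large $n$, the standard model has independent Gaussian weights of variance $\gamma^2/n$. By the circular law [1], [2], the stability of a prescribed fixed point $x$ is decided by $\gamma Q(x)$, where $Q$ is the quadratic mean of the sigmoid derivatives. At the centre of the state space, $\gamma Q$ is the usual gain, and gain one marks the transition to chaos of Sompolinsky, Crisanti and Sommers [19]. Above it, mean-field theory predicts that inputs chosen independently of the weights restore stability only beyond a positive critical amplitude [13], [15].

We prove that inputs tuned to the weights obey a different law. Fix a tolerance $\delta>0$ and let $n\to\infty$. Let $x$ be independent of the weights and bounded away from saturation, and let $M(x)$ be the geometric mean of the sigmoid derivatives. With probability tending to one:

- If $\gamma M(x)$ is below $\sqrt e$ by a fixed margin, there is an attractive cycle of length at most $n^{26}$ within $\delta$ of $x$. At every step, its input is within $\delta$, in root mean square, of the constant input that fixes $x$.
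- If $\gamma M(x)$ is above $\sqrt e$ by a fixed margin and $\delta$ is small enough, no cycle within $\delta$ of $x$ is attractive.

The second statement is the elementary obstruction from the determinant. The first says that there is no other obstruction, even when a positive fraction of the eigenvalues at $x$ are unstable. These results concern existence and local stability. We give no lower bound on the basins of attraction.

The closest earlier results are of two kinds. In vibrational control and stabilization by noise, the trace is the only obstruction to stability when the amplitude is unrestricted [12], [3]; see [14] for networks. In smooth dynamics, Mañé's mixing of Lyapunov exponents [11] led to theorems that equalize all exponents by small perturbations [6], [5]. Those theorems fix the dimension, assume the absence of a dominated splitting, and perturb every entry of the derivative.

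A network input changes only $n$ diagonal gains, and here the changes must stay small while the dimension grows. Our main step shows that such changes suffice to carry the fastest-growing direction into the fastest-decaying one. The idea that a connection of this kind frees the whole spectrum appears in the theory of homoclinic tangencies [22] and of matrix semigroups [17]. We give a direct quantitative argument.

Section 3 constructs the connection in a number of steps independent of $n$. Section 4 extends it to arbitrary directions in polynomially many steps. Section 5 places the multipliers and proves the main results, Theorems 3 and 4. Section 2 fixes the terminology.

## 2 Dynamical systems

The network is
$$y_s=g(Wy_{s-1}+t_s),\qquad y_s\in(0,1)^n,\tag{1}$$
where $g(\ell)=1/(1+e^{-\ell})$ acts on each coordinate and $t_s\in\mathbb R^n$ is the input. The entries of $W$ are independent $N(0,\gamma^2/n)$ variables. Put
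$$G_i(y)=y_i(1-y_i),\qquad G(y)=\operatorname{diag}(G_i(y)),$$
$$Q(y)=\Big(\frac1n\sum_iG_i(y)^2\Big)^{1/2},\qquad M(y)=\Big(\prod_iG_i(y)\Big)^{1/n}.$$

Every sequence $y_1,\dots,y_T$, with $y_0=y_T$, is an orbit of (1) under the periodic input $t_s=g^{-1}(y_s)-Wy_{s-1}$. We call it a *cycle* of length $T$. Since $g'=g(1-g)$, the Jacobian of its return map is
$$J=G(y_T)W\cdots G(y_1)W,\qquad |\det J|^{1/n}=\prod_{s=1}^T\big(|\det W|^{1/n}M(y_s)\big).\tag{2}$$
The eigenvalues of $J$ are the *multipliers*. The cycle is *attractive* if all of them are inside the unit circle, *repulsive* if all are outside, and a *saddle* if there are some on each side. A state $x$ is a fixed point under the constant input $t(x)=g^{-1}(x)-Wx$.

Throughout, $\gamma>0$, $\eta\in(0,1/2)$ and $\delta\in(0,\eta/2]$ are fixed. For each $n$, a nonrandom state $x\in[\eta,1-\eta]^n$ is given. A state is *within $\delta$ of $x$* if each of its coordinates is. "With high probability" (whp) means with probability tending to one as $n\to\infty$. Constants do not depend on $n$ or $x$, and $n$ is assumed large.

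Unmarked norms are Euclidean or operator norms. Singular values are written $\sigma_1\ge\dots\ge\sigma_n$. The restriction of a vector $v$ to an index set $I$ is $v_I$.

## 3 Qualitative analysis

We first pass to the space of derivatives. Move each coordinate of $x$ by $\delta/2$ away from $1/2$, and call the result $x'$. Within $\delta/4$ of $x_i'$, the function $y(1-y)$ has slope at least $\delta/2$ in absolute value. Put
$$A=G(x')W,\qquad \theta=\delta^2/2,\qquad R=\gamma Q(x').$$
A *letter* is a matrix $DA$, where $D$ is diagonal with entries in $[1-\theta,1+\theta]$. By the slope bound, **every letter equals $G(y)W$ for some $y$ within $\delta$ of $x$.** A *word* of length $T$ is a product of $T$ letters.

The rows of $A$ are independent isotropic Gaussian vectors. The variances of its entries lie between $c/n$ and $C/n$, and $R$ lies between two positive constants.

To an eigenvalue of $A$ we attach its *plane*, the real invariant subspace spanned by the real and imaginary parts of an eigenvector. It has dimension one or two. Let $E_+$ and $E_-$ be the planes of eigenvalues of largest and smallest modulus. The aim of this section is to carry $E_+$ into $E_-$.

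Part (b) of the next lemma is an uncertainty principle of the kind used in [9], [10]. Part (c) is a version of no-gaps delocalization [16].

**Lemma 1:** *There are constants $K\ge1$ and $a\in(0,1)$ such that whp:*

*(a) $\|A\|\le K$.*

*(b) $\|y_I\|_1+\|(A^Ty)_{I'}\|_1\ge a\sqrt n\,\|y\|$ for all $y$ and all $I,I'$ with $|I|,|I'|\ge 9n/10$.*

*(c) If $v$ lies in a real $A$-invariant subspace of dimension at most four, then $\|v_I\|\ge2a\|v\|$ whenever $|I|\ge n/10$.*

*Moreover:*

*(d) For each $\zeta>0$, whp the spectrum of $A$ is within Hausdorff distance $\zeta$ of the disc $|z|\le R$.*

*(e) For each $\kappa_1>0$ there is $\varepsilon>0$ such that whp the following holds. For every unit vector $v$ with $\|Av\|\le\varepsilon^2$, there is $y$ with $\|y\|\le1/\varepsilon$ and $\|Ay-v\|\le\kappa_1$.*

**Proof:** Part (a) is the usual bound on the norm of a Gaussian matrix [4], and we work on this event. In (b) and (c) we use the following density bound. A vector with $k\ge n/2$ independent Gaussian coordinates, each of variance at least $c/n$, lies in a given ball of radius $\varepsilon$ with probability at most $(C\varepsilon)^k$.

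(b) For a small constant $\varepsilon$, whp
$$\|(A^Tu)_{I''}\|\ge\varepsilon\|u\|\quad\text{whenever }|\operatorname{supp}u|\le n/4,\ |I''|\ge3n/4.\tag{3}$$
Indeed, take an $\varepsilon/K$-net of unit vectors on each support. A union bound shows that (3) fails with probability at most $4^n(3K/\varepsilon)^{n/4}(C\varepsilon)^{3n/4}$.

Suppose a unit vector $y$ violates (b). Keep its coordinates outside $I$ and its $\lceil n/10\rceil$ largest coordinates in $I$, and call the result $u$. The remainder has maximum norm at most $10a/\sqrt n$ and $\ell^1$ norm at most $a\sqrt n$, so $\|y-u\|\le4a$. In the same way, $\|(A^Ty)_{I''}\|\le4a$ for some $I''$ with $|I''|\ge3n/4$. Now (3) gives $\varepsilon(1-4a)\le4a+4Ka$, which is false for small $a$.

(c) Suppose $\|v\|=1$ and $\|v_I\|\le\varepsilon$. Complete $v$ to an orthonormal basis of the invariant subspace, written as an $n\times d$ matrix $V$. Then $AV=V\Lambda$ with $\|\Lambda\|\le K$.

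For fixed $d$ and $I$, the orthonormal frames with $\|v_I\|\le\varepsilon$ lie within $\varepsilon$ of a bounded set in a coordinate subspace of dimension at most $dn-n/10$. Hence they have a $4\varepsilon$-net, in the Frobenius norm, consisting of at most $(C/\varepsilon)^{dn-n/10}$ such frames. The matrices $\Lambda$ have an $\varepsilon$-net of size at most $(C/\varepsilon)^{16}$.

Some pair of net points then satisfies $\|AV'-V'\Lambda'\|_F\le C\varepsilon$. The entries of $AV'$ are independent, so for each pair this has probability at most $(C\varepsilon)^{dn}$. The sum over all choices is at most $C^n\varepsilon^{n/10-16}$, which tends to zero for small $\varepsilon$. Take $2a\le\varepsilon$.

(d) We use the inhomogeneous circular law ([2, Theorems 2.1 and 2.3] and [1, Proposition 2.4]). Consider independent centred Gaussian entries with variances between $c/n$ and $C/n$, and let $R^2$ be the spectral radius of the matrix of variances. The law says that the spectral radius of the random matrix is $R+o(1)$ in probability. It also says that the eigenvalue distribution is approximated, on smooth test functions, by a density bounded below by a positive constant on $|z|<R$. For $A$, the matrix of variances has rank one and spectral radius $\gamma^2Q(x')^2$.

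(e) Let $\mathcal L$ and $\mathcal L'$ be the spans of the left and right singular vectors of $A$ with singular values below $\varepsilon$. By the quarter-circle law for $W$ [4], their dimension $k$ is whp at most $C\varepsilon n$.

The law of $A$ is invariant under orthogonal multiplication on the right. So, given $\mathcal L$, the space $\mathcal L'$ is distributed as the column span of an $n\times k$ standard Gaussian matrix $Z$. For small $\varepsilon$, whp $\|P_{\mathcal L}Z\|\le C\sqrt{\varepsilon n}$ and the least singular value of $Z$ is at least $\sqrt n/2$. The orthogonal projections therefore satisfy $\|P_{\mathcal L}P_{\mathcal L'}\|\le C\sqrt\varepsilon$.

If $\|Av\|\le\varepsilon^2$, then $v$ is within $\varepsilon$ of $\mathcal L'$. Thus $\|P_{\mathcal L}v\|\le C\sqrt\varepsilon+\varepsilon\le\kappa_1$ for small $\varepsilon$. Take $y=A^{-1}(v-P_{\mathcal L}v)$. ∎

Call $v\ne0$ *spread* if $\|v_I\|\ge a\|v\|$ whenever $|I|\ge n/10$. A spread vector satisfies $|v_i|\ge a\|v\|/\sqrt n$ for at least $9n/10$ indices. If $v\neq0$ is as in (c), then every vector within $a\|v\|/2$ of $v$ is spread.

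Put $\kappa=\theta a^2/(8K)$. For nonzero vectors, write $p\to q$ if
$$\|Ap-\alpha q\|\le\kappa\|\alpha q\|\quad\text{for some real }\alpha\ne0.$$
The next lemma shows that, between spread vectors, diagonal changes make such an approximate step exact.

**Lemma 2:** *Assume (a) and (b). If $p,q$ are spread and $p\to q$, then $D'ADp$ is parallel to $q$ for some diagonal $D,D'$ with entries within $\theta/3$ of one.*

**Proof:** Rescale $q$ so that $\alpha=1$. Then $\|p\|\ge\|q\|/(2K)$. Consider the compact convex set
$$\{u+Av:\ |u_i|\le\theta|q_i|/4,\ |v_i|\le\theta|p_i|/4\}.$$
By (b), its support function satisfies
$$\frac\theta4\sum_i|q_i||y_i|+\frac\theta4\sum_i|p_i||(A^Ty)_i|\ \ge\ \frac{\theta a^2}4\min(\|p\|,\|q\|)\,\|y\|\ \ge\ \kappa\|q\|\|y\|.$$
The set therefore contains $q-Ap$, so $A(p+v)=q-u$ for some admissible $u,v$. Choose $D,D'$ with $Dp=p+v$ and $D'(q-u)=q$. ∎

We also need a uniform version of a classical fact about chain transitivity on projective space [18].

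**Lemma 3:** *For each $r>0$ there are $\zeta>0$ and $L_0$ with the following property. Let $\Lambda$ act on a Euclidean space of dimension at most four, with $\|\Lambda\|\le K$. Suppose the moduli of its eigenvalues are at least $r$ and differ by at most $\zeta$. Then any two directions are joined by at most $L_0$ steps of $\to$, defined with $\Lambda$ in place of $A$.*

**Proof:** First let all eigenvalues of $\Lambda_0$ have the same modulus $\rho\ge r$. The matrix $\Lambda_0$ is similar to a direct sum of real companion matrices. Each companion polynomial is a limit of real polynomials whose roots are distinct and are $\rho$ times roots of unity. Hence there are $\Lambda_1$ and $N$ such that $\Lambda_1^N$ is scalar and
$$\|\Lambda-\Lambda_1\|<\frac{\kappa}{3\|\Lambda_1^{-1}\|}$$
for every $\Lambda$ in a neighbourhood of $\Lambda_0$.

For such $\Lambda$, we have $p\to q$ whenever $\|q-\Lambda_1p\|\le\kappa\|\Lambda_1p\|/3$. So in $N$ steps we can pass from $p$ to any direction at an angle of at most $\kappa/3$ from $p$. Every direction is reached in $\lceil5/\kappa\rceil N$ steps.

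The matrices $\Lambda_0$ of norm at most $K$ form a compact set, so finitely many of these neighbourhoods cover it. By compactness again, they cover all the matrices in the statement when $\zeta$ is small. ∎

**Theorem 1:** *There are constants $\kappa_0>0$ and $L$ such that whp the following holds. For all unit vectors $p$ within $\kappa_0$ of $E_+$ and $q$ within $\kappa_0$ of $E_-$, there is a matrix*
$$S=D_lA\cdots D_1AD_0,\qquad l\le L,$$
*with $Sp$ parallel to $q$. The $D_j$ are diagonal with entries in $[1-\theta,1+\theta]$.*

**Proof:** By Lemma 2, it suffices to join $p$ to $q$ by boundedly many steps of $\to$ through spread vectors. Adjacent diagonal factors then merge into factors within $\theta$ of the identity.

Put $\kappa_1=\kappa/10$ and take $\varepsilon$ from Lemma 1(e). Fix a constant $z>0$ with $z\le\kappa_1\varepsilon$ and $z\le R/2$. Take $\zeta$ from Lemma 3 with $r=z/2$.

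By Lemma 1(d), whp there is a bounded number of eigenvalues $\mu_0,\dots,\mu_k$ such that:

- $\mu_0$ has plane $E_+$;
- all moduli are at least $z/2$, and consecutive moduli differ by at most $\zeta$;
- $|\mu_k-z|\le\kappa_1z/2$.

Also whp, the least modulus $\rho_-$ of an eigenvalue satisfies $3\rho_-\le\min(\varepsilon^2,\kappa_1z)$.

*From $p$ to the rate $z$.* Let $p'$ be the orthogonal projection of $p$ on $E_+$. The least singular value of $A$ on $E_+$ is at least $|\mu_0|^2/K$. So for small $\kappa_0$, the vector $p$ is spread and $p\to Ap'$.

Let $E_j$ be the plane of $\mu_j$. Apply Lemma 3 successively in the invariant spaces $E_j+E_{j+1}$, whose nonzero vectors are all spread. This leads from $Ap'$ to any direction of $E_k$. Choose an eigenvector $\xi$ of $\mu_k$ with $\|\operatorname{Re}\xi\|=1$ and $\|\xi\|\le\sqrt2$, and go to $w=\operatorname{Re}\xi$. Then
$$\|Aw-zw\|\le\kappa_1z.$$

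*A small vector before $q$.* Let $q'$ be the projection of $q$ on $E_-$, and put $u=A^{-2}q'$. On $E_-$ we have $A^2-2(\operatorname{Re}\lambda)A+\rho_-^2=0$, where $\lambda$ is its eigenvalue. Thus either $\|Au\|\le\rho_-\|u\|$ or $\|A^2u\|\le3\rho_-\|Au\|$.

In both cases, some unit multiple $v$ of $u$ or of $Au$ satisfies $\|Av\|\le3\rho_-$. For small $\kappa_0$, the vector $q$ is spread and is reached from $v$ in at most two steps. Choose the sign of $v$ so that $\langle v,w\rangle\ge0$.

*From $w$ to $v$.* Take $y$ from Lemma 1(e) and put $\tilde v=v+zy$. Then
$$\|\tilde v-v\|\le\kappa_1,\qquad \|A\tilde v-zv\|\le2\kappa_1z.$$
In particular, $\tilde v\to v$.

For $s\in[0,1]$ put $p_s=(1-s)w+s\tilde v$. This vector is within $\kappa_1$ of $(1-s)w+sv$, which lies in $E_k+E_-$ and has norm at least $1/\sqrt2$. So $p_s$ is spread and $\|p_s\|\ge1/2$. If $|s-s'|\le\kappa_1$, then
$$\|Ap_s-zp_{s'}\|\le3\kappa_1z+2z|s-s'|\le\kappa\|zp_{s'}\|.$$
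Hence $\lceil1/\kappa_1\rceil$ steps lead from $w$ to $\tilde v$. ∎

## 4 Quantitative analysis

We now connect arbitrary directions and bound the number of steps. The exponents are not optimized. Put
$$\beta=n^{-7},\qquad m=n^2,\qquad \Omega=\exp(n^{14}).$$

**Lemma 4:** *Whp:*

*(a) $\|A^{-1}\|\le n^2$. Consequently, a word $P$ of length $T$ satisfies $\|P^{\pm1}\|\le n^{3T}$.*

*(b) The eigenvalues of $A$ are simple. Any two distinct, nonconjugate eigenvalues satisfy $\big|\log|\lambda/\mu|\big|\ge\beta$.*

*(c) Every matrix $H$ with $\|H-A^m\|\le e^{-n^5}$, and every invertible $H$ with $\|H^{-1}-A^{-m}\|\le e^{-n^5}$, is a word of length $m$.*

**Proof:** Part (a) follows because the least singular value of $W$ is of order $1/n$ in probability [7].

(b) The eigenvalues are almost surely simple. Choose a real Schur form $A=O\Theta O^T$ uniformly at random. Its diagonal blocks $\Theta_i$ have size one, or size two with nonreal eigenvalues. For each pattern of block sizes, the pair $(O,\Theta)$ has density proportional to
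$$f(O\Theta O^T)\prod_{i<j}\big|\det(\Theta_i\otimes \mathrm{Id}-\mathrm{Id}\otimes\Theta_j)\big|$$
with respect to Haar and Lebesgue measure, where $f$ is the density of $A$. The product is the Jacobian of the real Schur decomposition [8].

Fix two blocks $i\ne j$. Write $\Theta_i=s\hat\Theta$ with $\|\hat\Theta\|_F=1$ and $s>0$, and condition on everything except $s$. The conditional density is proportional to $f\cdot|h(s)|$, where $h$ is a real polynomial of degree at most $2n$.

Call $s$ bad if $\|A\|\le K$ and the logarithms of the eigenvalue moduli of the two blocks differ by less than $\beta$. If $s_0$ is bad, then $s_0\le2K$, and every bad $s$ is within $5K\beta$ of $s_0$.

Consider the interval $\{s>0:|s-s_0|\le n^{-2}\}$, which has length at least $n^{-2}$. On it $f$ varies by a bounded factor, since $\|\nabla\log f\|_F\le Cn\|A\|_F=O(n^{3/2})$. By Markov's inequality for the derivative of a polynomial, the maximum of $|h|$ on this interval is at most $Cn^2$ times its mean. So the conditional probability of a bad $s$ is at most $Cn^4\beta$. Summing over pairs of blocks gives $O(1/n)$.

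(c) Consider the map $(D_1,\dots,D_m)\mapsto D_mA\cdots D_1A$. Its partial derivatives at the identity are the matrices
$$A^{m-j}e_ie_i^TA^j,\qquad 1\le i\le n,\quad1\le j\le m.\tag{4}$$

These span all $n\times n$ matrices for at least one $A$. To see this, take $A=V\operatorname{diag}(\lambda_b)V^{-1}$ with $\lambda_b=2^{2^b}$, where $V$ is close to the identity and has no zero entry. After multiplication by $A^{-m}$ and conjugation by $V$, the $(b,c)$ entry of (4) is
$$(\lambda_c/\lambda_b)^j(V^{-1})_{bi}V_{ic}.$$
The ratios with $b\ne c$ are distinct and differ from one. By the Vandermonde determinant, the span contains, for each $i$, every off-diagonal entry separately and also the diagonal part. The choice $i=b$ gives the off-diagonal matrix units. The diagonal parts are close to $e_ie_i^T$, so they span the diagonal matrices.

It follows that some $n^2\times n^2$ minor of the derivative is a nonzero polynomial in the entries of $A$, with integer coefficients and degree $d=n^4$.

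Let $h$ be any such polynomial in independent variables whose densities are bounded by $b$. Then
$$\Pr(|h|<\varepsilon^d)\le2db\varepsilon\qquad(0<\varepsilon\le1).$$
Indeed, factor $h$ as a polynomial in one variable. Each monic linear factor has modulus below $\varepsilon$ with conditional probability at most $2b\varepsilon$. Repeat with the leading coefficient until a nonzero integer remains.

With $b=C\sqrt n$ and $\varepsilon=n^{-5}$, the minor has modulus at least $n^{-5n^4}$ whp. The first and second derivatives of our map are bounded by $e^{O(n^2)}$ on the admissible diagonal matrices. So in the selected $n^2$ variables, the derivative has an inverse of norm $e^{O(n^4\log n)}$.

By the quantitative inverse function theorem, the words of length $m$ contain a ball of radius $e^{-O(n^4\log n)}$ about $A^m$. This covers the first case of (c). It covers the second as well, because there $\|H-A^m\|\le2K^{2m}e^{-n^5}$. ∎

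Let $\rho$ be the spectral radius of $A$, and let $\Pi$ be the spectral projection on $E_+$. By Lemma 4(b), the circles of radii $\rho e^{-2\beta/3}$ and $\rho e^{\pm\beta/3}$ are at distance at least $c\beta\rho$ from the spectrum. On them,
$$\|(z-A)^{-1}\|\le\frac{\|z-A\|^{n-1}}{|\det(z-A)|}\le n^{O(n)}.$$
Cauchy's formula gives, for all $N\ge0$,
$$\|A^N(\mathrm{Id}-\Pi)\|\le e^{n^2}(\rho e^{-2\beta/3})^N,\qquad\|A^{-N}\Pi\|\le e^{n^2}(\rho e^{-\beta/3})^{-N}.$$
Since $\Pi$ has rank at most two, we obtain
$$\frac{\|A^N(\mathrm{Id}-\Pi)u\|}{\|A^N\Pi u\|}\le e^{2n^2-N\beta/3}\frac{\|u\|}{\|\Pi u\|},\qquad\frac{\sigma_3(A^N)}{\sigma_1(A^N)}\le e^{n^2-2N\beta/3}.\tag{5}$$
By Lemma 4(a), the same argument proves (5) for $A^{-1}$ and $E_-$.

Call a word $H$ of length at most $3n^{13}$ a *link* if every $H'$ with $\|H'-H\|\le1/\Omega$ or $\|H'^{-1}-H^{-1}\|\le1/\Omega$ is a word of the same length. By Lemma 4(a), all these words and their inverses have norm at most $\Omega$.

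**Theorem 2:** *Whp, for all nonzero $p,q\in\mathbb R^n$ there is a link $H$ with $Hp$ parallel to $q$.*

**Proof:** Put $N=n^{13}$ and $u=A^mp/\|A^mp\|$. Let $w$ be a unit vector in $E_+$. For one choice of sign, the word $H_1=A^m\pm e^{-n^5}wu^T$ satisfies $\|\Pi H_1u\|\ge e^{-n^5}$. By (5), the unit vector in the direction of $A^NH_1u$ is within $\kappa_0$ of $E_+$.

In the same way, there is a word $H_2$ of length $m$ such that the unit vector in the direction of $A^{-N}H_2^{-1}q$ is within $\kappa_0$ of $E_-$. Join these two directions by the matrix $S$ of Theorem 1, and put
$$H_0=H_2A^NSA^NH_1,\qquad H=H_0A^m.$$
Then $H$ is a word of length at most $2N+3m+L$, and $Hp$ is parallel to $q$.

Finally, $\|H_0^{\pm1}\|/\Omega\le e^{-n^5}$. So for each $H'$ in the definition of a link, Lemma 4(c) applies to $H_0^{-1}H'$. ∎

## 5 Creation of an attractive cycle through equalization of multipliers

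We work on the event that Lemma 4, the bounds (5) and Theorem 2 hold. The next three lemmas are then deterministic.

We use the following observation twice. Given monic polynomials of total degree at most $n^2$, some $s\in[0,1/(2\Omega)]$ is at distance at least $\Omega^{-2}$ from all their roots. At this $s$, each of the polynomials $h$ satisfies
$$|h(s)|\ge\Omega^{-2\deg h}.\tag{6}$$

**Lemma 5:** *There are words $P_+$ and $P_-$ of length at most $3n^{25}$ with*
$$\frac{\sigma_2(P_+)}{\sigma_1(P_+)}\le e^{-n^{17}},\qquad\frac{\sigma_n(P_-)}{\sigma_{n-1}(P_-)}\le e^{-n^{17}}.$$

**Proof:** Let $Z=A^{n^{25}}=U\Sigma V^T$ be a singular value decomposition, and let $u_j,v_j$ be the columns of $U,V$. By (5), $\sigma_3/\sigma_1\le e^{-4n^{17}}$. If $\sigma_2/\sigma_1\le e^{-n^{17}}$, take $P_+=Z$.

Otherwise $\sigma_3/\sigma_2\le e^{-3n^{17}}$. Take a link that maps $u_1$ to a multiple of $v_n$, and add $\pm\Omega^{-1}v_1u_2^T$ to it. For one choice of sign, we get a word $H$ such that $B=V^THU$ has $|B_{12}|\ge1/\Omega$. The first column of $B$ is a multiple of $e_n$.

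The word $P_+=ZHZ$ has the singular values of $\Sigma B\Sigma$. This matrix has an entry of modulus at least $\sigma_1\sigma_2/\Omega$. Setting its second column to zero, a change of rank one, leaves a matrix of norm at most $2\Omega\sigma_1\sigma_3$. Therefore
$$\sigma_2(P_+)/\sigma_1(P_+)\le2\Omega^2\sigma_3/\sigma_2\le e^{-n^{17}}.$$

For $P_-$, apply the same argument to $Z^{-1}$ and to inverses of links. ∎

**Lemma 6:** *For any invertible matrices $X,Y$ there is a word $H$ of length at most $3n^{13}$ such that, for all $k<n$,*
$$\frac{\sigma_{k+1}(XHY)}{\sigma_k(XHY)}\le\Omega^{6n}\,\frac{\sigma_{k+1}(X)}{\sigma_k(X)}\,\frac{\sigma_{k+1}(Y)}{\sigma_k(Y)}.$$

**Proof:** Write $X=U_1\Sigma_1V_1^T$ and $Y=U_2\Sigma_2V_2^T$. Take any link $H_0$ and put $H=H_0+sV_1U_2^T$. The leading principal minors of $B=V_1^THU_2$ are monic polynomials in $s$. By (6), we can make all of them at least $\Omega^{-2n}$ in modulus.

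The product $\prod_{j\le k}\sigma_j(XHY)$ is the norm of the $k$th exterior power of $\Sigma_1B\Sigma_2$. It therefore lies between $\Omega^{-2n}$ and $\Omega^n$ times $\prod_{j\le k}\sigma_j(X)\sigma_j(Y)$. Hence $\sigma_k(XHY)$ is within a factor $\Omega^{3n}$ of $\sigma_k(X)\sigma_k(Y)$. ∎

Gaps at the two ends of the singular spectrum are enough to control all the multipliers.

**Lemma 7:** *Let $P$ be invertible, with $\sigma_2/\sigma_1$ and $\sigma_n/\sigma_{n-1}$ at most $e^{-n^{17}/2}$. There is a word $H'$ of length at most $3n^{13}$ such that the characteristic polynomial of $H'P$ is $z^n$ plus a constant.*

**Proof:** Write $P=U\Sigma V^T$ and take a link $H$ with $Hu_1$ parallel to $v_n$. The first column of $B=V^THU$ is a multiple of $e_n$. For $s\in\mathbb R$ and $c\in\mathbb R^n$, put
$$\Xi=\sum_{j=2}^ne_{j-1}e_j^T,\qquad B(s,c)=B+s\,\Xi+ce_1^T.$$
If $|s|,\|c\|\le1/(2\Omega)$, then $H'=VB(s,c)U^T$ is a word, and $H'P$ is similar to $B(s,c)\Sigma$.

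Let $\Delta_I$ be the principal minor on the index set $I$, and let $\sigma_I=\prod_{i\in I}\sigma_i$. Up to a nonzero factor, the coefficient of $z^{n-k}$ in the characteristic polynomial is
$$F_k(s,c)=\sum_{|I|=k}\frac{\sigma_I}{\sigma_1\cdots\sigma_k}\,\Delta_I(B(s,c)).\tag{7}$$
All the weights in this sum are at most one. Since $c$ occurs in a single column,
$$F(s,c)=F(s,0)+\Gamma(s)c$$
for an $n\times n$ matrix $\Gamma(s)$.

*The constant term is small.* Let $k<n$ and $c=0$. There are three kinds of terms in (7):

- If $1\in I$ and $n\notin I$, the minor has a zero column.
- If $1\notin I$, the weight is at most $\sigma_2/\sigma_1$.
- If $n\in I$, the weight is at most $\sigma_n/\sigma_{n-1}$.

Consequently,
$$|F_k(s,0)|\le(2\Omega)^ne^{-n^{17}/2}\qquad\big(k<n,\ |s|\le1/(2\Omega)\big).\tag{8}$$

*The linear term is invertible.* Row $k$ of $\Gamma(s)$ has degree at most $k-1$ in $s$. The coefficient of $s^{k-1}$ in $(\Gamma(s)c)_k$ is obtained from (7) by replacing $B(s,c)$ with $\Xi+ce_1^T$. A principal minor of this matrix vanishes unless $j-1\in I$ for every $j\in I\setminus\{1\}$. This forces $I=\{1,\dots,k\}$. For this set the weight is one and the minor is $\pm c_k$.

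Thus $\pm\det\Gamma(s)$ is monic of degree $n(n-1)/2$. By (6), choose $s$ with $|\det\Gamma(s)|\ge\Omega^{-n^2}$. The entries of $\Gamma(s)$ are at most $(2\Omega)^n$ in modulus, so
$$\|\Gamma(s)^{-1}\|\le\Omega^{3n^2}=e^{3n^{16}}.$$

Now solve $\Gamma(s)c=-(F_1(s,0),\dots,F_{n-1}(s,0),0)^T$. By (8), $\|c\|\le1/(2\Omega)$. For this $c$ we have $F_1=\dots=F_{n-1}=0$. ∎

We now return to the space of activations.

**Theorem 3:** *Fix $\gamma>0$, $\eta\in(0,1/2)$ and $\delta>0$. Let $x\in[\eta,1-\eta]^n$ be nonrandom, and let $W$ have independent $N(0,\gamma^2/n)$ entries. Whp the following holds. Every finite sequence of states $y_1,\dots,y_k\in(0,1)^n$, possibly empty, can be extended by at most $n^{26}$ states within $\delta$ of $x$ to a cycle for which $J^n$ is a scalar matrix. In particular, every multiplier of this cycle has modulus $|\det J|^{1/n}$.*

**Proof:** We may assume $\delta\le\eta/2$. Put $Y=G(y_k)W\cdots G(y_1)W$, or $Y=\mathrm{Id}$ if $k=0$. Two applications of Lemma 6 give words $H_1,H_2$ such that
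$$P=P_+H_1P_-H_2Y$$
has both $\sigma_2/\sigma_1$ and $\sigma_n/\sigma_{n-1}$ at most $\Omega^{12n}e^{-n^{17}}\le e^{-n^{17}/2}$. Take $H'$ from Lemma 7.

The word $H'P_+H_1P_-H_2$ has length at most $6n^{25}+9n^{13}\le n^{26}$. Each of its letters is $G(y)W$ for a state $y$ within $\delta$ of $x$. Append these states, reading the word from right to left. The resulting cycle has $J=H'P$, and $J^n$ is scalar by the Cayley–Hamilton theorem. ∎

**Theorem 4:** *Let $\gamma,\eta,x,W$ be as in Theorem 3, and fix $\varepsilon>0$.*

*(i) If $\gamma M(x)\le\sqrt e-\varepsilon$, then for each fixed $\delta>0$ there is whp an attractive cycle of length at most $n^{26}$ with*
$$\max_s\|y_s-x\|_\infty\le\delta,\qquad\max_s\frac{\|t_s-t(x)\|}{\sqrt n}\le\delta.\tag{9}$$

*(ii) If $\gamma M(x)\ge\sqrt e+\varepsilon$, there is a constant $\delta_0>0$ such that whp no cycle of any length within $\delta_0$ of $x$ is attractive. For each fixed $\delta>0$, there is whp a repulsive cycle of length at most $n^{26}$ satisfying (9).*

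**Proof:** By Gram–Schmidt orthogonalization, $(\det W)^2$ is distributed as $(\gamma^2/n)^n\prod_{j=1}^n\chi_j^2$ with independent factors. Stirling's formula and Chebyshev's inequality for the logarithm give
$$|\det W|^{1/n}\to\gamma/\sqrt e\quad\text{in probability}.$$

On $[\eta/2,1-\eta/2]^n$, the function $\log M$ is Lipschitz in the maximum norm, uniformly in $n$. By (2), there is therefore a constant $\delta_0$ such that whp every cycle within $\delta_0$ of $x$ has $|\det J|<1$ in case (i) and $|\det J|>1$ in case (ii). This proves the first assertion of (ii).

Apply Theorem 3 to the empty sequence, with a constant tolerance $\delta'\le\min(\delta,\delta_0,\eta/2)$. The cycle obtained is attractive in case (i) and repulsive in case (ii). Its input satisfies
$$\|t_s-t(x)\|\le\|g^{-1}(y_s)-g^{-1}(x)\|+\|W\|\,\|y_{s-1}-x\|\le C\delta'\sqrt n$$
whp, where $C$ depends only on $\gamma$ and $\eta$. Taking $\delta'\le\delta/C$ gives (9). ∎

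The circular law quoted in Lemma 1(d), applied to $G(x)W$, gives the type of the fixed point $x$ itself. Since $M\le Q$, the state space falls into three regions. Each entry below holds whp for a prescribed $x$ that satisfies the inequalities with a fixed margin.

| Region | Fixed point under $t(x)$ | Cycles near $x$ |
|---|---|---|
| $\gamma Q<1$ | attractive | attractive cycles exist |
| $\gamma Q>1,\ \gamma M<\sqrt e$ | saddle | attractive cycles exist |
| $\gamma M>\sqrt e$ | saddle | none is attractive; repulsive cycles exist |

At the centre $x=(1/2,\dots,1/2)$ we have $Q=M=1/4$. Under the input $t(x)$, the substitution $u=2y-1$ turns (1) into $u\mapsto\tanh(Wu/4)$, with gain $\gamma/4$. The rest state thus loses stability at gain $1$, while weak tuned inputs sustain attractive cycles beside it up to gain $\sqrt e\approx1.649$.

If the input need only be weak on average over time, and the cycle may move far from $x$, there is no threshold.

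**Corollary 1:** *Fix any $\gamma>0$. Whp the following holds for every constant input $t$ and every $\varepsilon>0$. There is an attractive cycle whose input equals $t$ at all but a fraction $\varepsilon$ of the steps, and for which the time average of $\|t_s-t\|^2$ is at most $\varepsilon$. No bound on its length is asserted.*

**Proof:** The map $f(y)=g(Wy+t)$ is injective and sends $(0,1)^n$ into a compact subset. Let $\mathcal U$ be a nonempty open subset of the cube disjoint from the image. The sets $f^j(\mathcal U)$ are pairwise disjoint, so
$$\sum_j\int_{\mathcal U}|\det Df^j|\le1.$$
Hence $\det Df^j(y_1)\to0$ for some $y_1\in\mathcal U$.

Apply Theorem 3, with $x$ at the centre and $\delta=1/8$, to the sequence $y_1,f(y_1),\dots,f^{k-1}(y_1)$. The input differs from $t$ in at most $n^{26}+1$ steps. In these steps, the inputs and the Jacobian determinants are bounded independently of $k$. As $k\to\infty$, both $\det J$ and the two time averages in the statement tend to zero. All multipliers have modulus $|\det J|^{1/n}$, so the cycle is attractive for large $k$. ∎

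## 6 Conclusion

For cycles of large Gaussian networks, the analysis in the space of sigmoid derivatives reduces to one number. Attractive cycles can be placed near a prescribed unsaturated state when the geometric mean of the derivatives is below $\sqrt e/\gamma$, and cannot be when it is above. The reason is that small changes of the individual gains can share the expansion and contraction equally among all directions.

The order of the limits matters. For one fixed network, a hyperbolic saddle remains a saddle under all sufficiently weak inputs. Our results fix the amplitude first and then let the network grow. The inputs depend on the weights to very high precision, so there is no conflict with the mean-field theory of untuned inputs.

The bound $n^{26}$ is unlikely to be close to the truth. It remains open whether a bounded period suffices, and in particular whether a tuned constant input can create an attractive fixed point near $x$ throughout the region $\gamma M(x)<\sqrt e$.
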